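\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\Path}[1]{P^{#1}_{0,n\text{-path}}(D)}
\newcommand{\UPath}[1]{P^{#1}_{[0,n]\text{-path}}(K_{n+1})}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rank}{rank}

\title{Extension complexity of the $(s,t)$-$p$-path polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The $(s,t)$-$p$-path polytope is the convex hull of the simple $(s,t)$-paths
with exactly $p$ arcs. We study the size of its smallest linear extended
formulation when the digraph is complete and has $n+1$ nodes. This size is
$\Theta(n^2)$ for $p=3,4$. We prove that it is $(1+o(1))\,n^2\log_2 n$ for
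$p=5$, that it is $\Theta(n^2\log n)$ for every fixed $p\ge5$, and that it is of
order $2^{\Theta(p)}n^2\log n$ throughout the range $5\le p\le n$. Thus the
color-coding formulation is optimal apart from the base of the exponential,
and the logarithmic factor that it inherits from perfect hashing cannot be
removed. The lower bound comes from finding, inside an arbitrary formulation,
one antipodal point set for almost every arc. Finally, we obtain the same order
of growth for undirected paths and for paths with at most $p$ arcs, and, for
fixed $p$, for formulations over products of convex cones of bounded dimension.
\end{abstract}

\section{Introduction}

Let $s$ and $t$ be two nodes of a digraph $D=(V,A)$. An \emph{$(s,t)$-$p$-path}
is a directed path from $s$ to $t$ that has exactly $p$ arcs and repeats no
node. The incidence vectors of these paths are the vertices of the
\emph{$(s,t)$-$p$-path polytope}. We ask how many inequalities are needed to
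describe this polytope completely if additional variables are allowed. An
\emph{extended formulation} of a polytope $P$ is a system of linear equations
and inequalities whose solution set is mapped onto $P$ by an affine map. Its
\emph{size} is the number of inequalities, and the smallest possible size is the
\emph{extension complexity} $\xc(P)$. Throughout, the digraph is complete and has
$n+1$ nodes, and $\log$ denotes the binary logarithm.

Most work on length restricted paths and cycles takes place in the space of arc
variables. Stephan \cite{Stephan} described the $(s,t)$-$p$-path polytope for
$p\le3$ and found several classes of facets for larger $p$, building on the
analysis of the $p$-cycle polytope by Hartmann and \"Ozl\"uk \cite{HO}. Paths
with at most $p$ arcs were treated by Dahl and Gouveia \cite{DG}, and general
sets of admissible lengths by Kaibel and Stephan \cite{KS}. In a larger space,
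Kaibel, Pashkovich and Theis \cite{KPT} turned the color-coding method of Alon,
Yuster and Zwick \cite{AYZ} into a formulation of size $2^{O(p)}n^3\log n$ for
cycles of length $p$. For paths their construction has size
$2^{O(p)}n^2\log n$. It consists of one dynamic program for each member of a
family of perfect hash functions, and the factor $\log n$ comes from the size of
that family. In the other direction, the theorem of Rothvoss \cite{Rothvoss} on
the traveling salesman polytope gives the lower bound $2^{\Omega(p)}$. For fixed
$p$ we know of no published lower bound of larger order than the dimension,
which is about $n^2$.

One may suspect that the logarithm is an artifact of hashing. A minimum cost
path with five arcs, for instance, can be found with $O(n^2)$ additions and
comparisons. We show that the logarithm belongs to the polytope. Writing
$\xi(n,p)$ for the extension complexity of the $(s,t)$-$p$-path polytope, we
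prove that $\xi(n,4)=\Theta(n^2)$, whereas
\[
\xi(n,5)=n^2\log n+O(n^2\log\log n)
\]
(Theorems \ref{Tfour} and \ref{Tfive}). So at the first length where the
logarithm appears we also obtain the leading constant. Moreover, there is an
absolute constant $\varepsilon>0$ such that
\[
\varepsilon\,2^{\varepsilon p}\,n^2\log n\;\le\;\xi(n,p)\;\le\;
p\,(2e)^p\,n^2\log n\qquad\text{for all }5\le p\le n
\]
(Theorem \ref{Tall}). For $5\le p\le\frac12\log n$ the lower bound is
$\Omega(2^pn^2\log n)$. The upper bound in the last display is that of
\cite{KPT}, and for $p$ above a large multiple of $\log n$ the lower bound follows
from \cite{Rothvoss}. Our contribution is the lower bound for all smaller $p$,
together with the asymptotically optimal formulation for $p=5$. We do not
determine the base of the exponential.

The closest lower bound in form is the bound $\Omega(n^2\log n)$ of Pelleriti and
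Pokutta \cite{PP} for the spanning tree polytope, which was later raised to a
near-cubic one. Their bound $\Omega(n^2\log n)$ is a fractional rectangle covering
bound. For paths of fixed length, that method and the hyperplane separation
bound used in \cite{Rothvoss} both stop at $O(n^2)$; see Remark \ref{Rfrac}. We
proceed differently. We sort the terms of a nonnegative factorization into
classes and derive a block triangular matrix from each class. The rows of every
diagonal block turn out to be an antipodal set, and the theorem of Danzer and
Gr\"unbaum \cite{DGr} shows that such a block has logarithmic rank.

Section 2 collects the known tools. Section 3 contains the rank argument and its
consequences for the $(s,t)$-$p$-path polytope. In Section 4 we pass to
undirected paths, to paths of length at most $p$, to cycles through a given node,
and to conic formulations.

\section{Basic results}

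As in \cite{Stephan}, we take $V=\{0,\dots,n\}$, $s=0$ and $t=n$, and write
$\Path{p}$ for the polytope. The arc set $A$ consists of all pairs of distinct
nodes that neither enter $0$ nor leave $n$. The nodes in $I:=\{1,\dots,n-1\}$
are \emph{internal}. For node sets $X,Y$, the set of arcs from $X$ to $Y$ is
$(X:Y)$. The symbol $[E]$ equals $1$ if the statement $E$ holds and $0$ otherwise.

Table 1 lists the values of $\xi(n,p)=\xc(\Path{p})$. For $p=2$ and $p=3$ every
path has an arc that no other path uses. Hence the polytope is a simplex, and
for $n\ge3$ its extension complexity is its number of vertices.

\begin{table}[ht]
\noindent Table 1. Extension complexity of $\Path{p}$.

\medskip
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|l|}\hline
$p$ & $\xi(n,p)$ & \\ \hline
$2$ & $n-1$ & simplex\\
$3$ & $(n-1)(n-2)$ & simplex\\
$4$ & $\Theta(n^2)$ & Theorem \ref{Tfour}\\ \hline
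$5$ & $n^2\log n+O(n^2\log\log n)$ & Theorem \ref{Tfive}\\
$5,\dots,n$ & of order $2^{\Theta(p)}n^2\log n$ & Theorem \ref{Tall}\\ \hline
\end{tabular}
\end{center}
\end{table}

Passing to a face only adds an equation to a formulation, and passing to an
affine image only changes the map. So neither operation increases the extension
complexity. In particular we may restrict the paths to any subdigraph of $D$,
since this defines a face.

\begin{Lemma}\label{Lmono}
If $2\le q\le n'$ and $0\le p-q\le n-n'$, then $\xi(n,p)\ge\xi(n',q)$.
\end{Lemma}

\begin{proof}
Take a subdigraph consisting of a path with $p-q$ arcs from $0$ to a node $0'$,
followed by a copy of the digraph on $n'+1$ nodes with origin $0'$ and terminus
$n$. The corresponding face is isomorphic to the $q$-path polytope of that copy.
\end{proof}

All our upper bounds come from flows. A \emph{network} for a family of paths in
$D$ is an acyclic digraph with a source and a sink, in which each arc is labeled
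by a possibly empty subset of $A$. We require that summing the incidence vectors
of the labels along the source--sink paths gives exactly the incidence vectors of
the family. Every unit flow in an acyclic digraph is a convex combination of
source--sink paths. Hence a network with $r$ arcs gives an extended formulation
of size $r$ for the convex hull of the family. Networks for several families
yield a network for their union when their sources are identified and their
sinks are identified.

The next theorem is the path version of the construction in \cite{KPT}.

\begin{Theorem}[cf.\ Theorem 28 of Kaibel, Pashkovich and Theis \cite{KPT}]\label{TKPT}
For $2\le p\le n$ the $(0,n)$-$p$-paths have a network with at most
$p\,(2e)^pn^2\log n$ arcs.
\end{Theorem}

\begin{proof}
Let $k=p-1$. A random coloring $\chi:I\to\{1,\dots,k\}$ is injective on a given
$k$-set with probability $k!/k^k\ge e^{-k}$. There are fewer than $n^k$ such
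sets, so there is a family of $\lceil ke^k\ln n\rceil$ colorings such that each
$k$-set is colored injectively by some member.

For a fixed $\chi$, take the nodes $(v,T)$ with $v\in I$ and
$\chi(v)\in T\subseteq\{1,\dots,k\}$. Join $(u,T)$ to $(v,T\cup\{\chi(v)\})$ with
label $(u,v)$ whenever $\chi(v)\notin T$. Join the source to $(v,\{\chi(v)\})$
with label $(0,v)$, and $(v,\{1,\dots,k\})$ to the sink with label $(v,n)$. This
is a network with at most $2^kn^2$ arcs for the paths whose internal nodes have
distinct colors. Now take the union over the family.
\end{proof}

\begin{Remark}\label{Rbase}
The base $2e$ can be lowered. Ben Basat \cite[Theorem 1]{BB} constructs an
acyclic nondeterministic automaton with $3.918^kk^{O(1)}$ states and transitions
that accepts exactly the words of $k$ distinct letters from an alphabet of size
$k^2$. With $k^2$ colors, $\lceil k\log n\rceil$ colorings suffice in the proof
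above. Using the states of the automaton in place of the sets $T$ gives
$\xi(n,p)\le3.918^pp^{O(1)}n^2\log n$.
\end{Remark}

For the lower bounds we quote two theorems.

\begin{Theorem}[Yannakakis \cite{Yannakakis}; see also Theorem 3 of \cite{FMPTW}]\label{TYan}
Let $P$ be a polytope of positive dimension, let $v_j$ be finitely many points of
$P$, and let $f_i$ be finitely many affine functions that are nonnegative on $P$.
Then the matrix $(f_i(v_j))$ is a sum of at most $\xc(P)$ nonnegative matrices of
rank one. \hfill$\Box$
\end{Theorem}

\begin{Theorem}[Rothvoss \cite{Rothvoss}]\label{TRoth}
There is a constant $\gamma>0$ such that, for all $p\ge4$, the convex hull of the
Hamiltonian cycles of $K_p$ has extension complexity at least $2^{\gamma p}$.
\hfill$\Box$
\end{Theorem}

The last tool says that an antipodal set in $\mathbb{R}^d$ has at most $2^d$
points. We state it for matrices and recall the original volume argument.

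\begin{Lemma}[cf.\ Danzer and Gr\"unbaum \cite{DGr}]\label{LDG}
Let $G$ be a matrix with $m\ge2$ rows and entries in $[0,1]$. Suppose that for any
two distinct rows $\alpha,\beta$ some column has entry $1$ in row $\alpha$ and
entry $0$ in row $\beta$. Then $\rank G\ge\log m$.
\end{Lemma}

\begin{proof}
Let $R$ be the convex hull of the rows $g_1,\dots,g_m$, and let
$d=\dim R\le\rank G$. Each of the sets $R_\alpha=\frac12(g_\alpha+R)$ lies in $R$
and has $2^{-d}$ times its $d$-dimensional volume. For $\alpha\ne\beta$, the
coordinate given by the hypothesis is at least $\frac12$ on $R_\alpha$, at most
$\frac12$ on $R_\beta$, and not constant on $R$. So $R_\alpha\cap R_\beta$ has
volume zero, and $m2^{-d}\le1$.
\end{proof}

\section{Lower bounds and extended formulations}

We first bound the extension complexity of an auxiliary polytope, which records
three consecutive arcs of a path. Afterwards we find this polytope as a
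projection of a face of $\Path{p}$.

\subsection{Three consecutive arcs}

Let $K\ge1$ and $m\ge2$ be integers, let $B$ and $C$ be finite sets, and let
$\emptyset\ne\Gamma\subseteq B\times C$. Consider all tuples
\begin{equation}\label{columns}
(a,\alpha,b,c,\beta)\quad\text{with}\quad 0\le a<K,\quad (b,c)\in\Gamma,\quad
\alpha,\beta\in\{1,\dots,m\},\quad\alpha\ne\beta .
\end{equation}
Such a tuple should be read as the path $((a,\alpha),b,c,(a,\beta))$. We associate
with it the $0/1$-point $(x,y,z)$ whose only nonzero coordinates are
\[
x_{a\alpha b}=y_{bc}=z_{ca\beta}=1 .
\]
Let $Q(K,m,\Gamma)$ be the convex hull of these points. For $0\le a<K$,
$(b,c)\in\Gamma$ and $1\le\ell\le m$, the inequality
\begin{equation}\label{row}
\sum_{(a',\alpha)\ne(a,\ell)}x_{a'\alpha b}
+\sum_{\beta\ne\ell}z_{ca\beta}-y_{bc}\;\ge\;0
\end{equation}
is valid for $Q(K,m,\Gamma)$. Indeed, a path that uses $(b,c)$ and contributes
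nothing to the first sum starts in $(a,\ell)$, so it ends in some $(a,\beta)$ with
$\beta\ne\ell$. For $K=1$, inequality (\ref{row}) excludes a subtour on the three
nodes $\ell,b,c$. It is a form of the one-sided min-cut inequality of
\cite{Stephan} for this node set. We also use the trivial inequalities
\begin{equation}\label{row0}
\sum_{\beta\ne\ell}z_{ca\beta}\;\ge\;0 .
\end{equation}

Let $S$ be the matrix of the values of the left-hand sides of (\ref{row}) and
(\ref{row0}) at the points (\ref{columns}). We index the rows (\ref{row}) by
$(a,b,c,\ell)$ and the rows (\ref{row0}) by $(a,\infty,c,\ell)$. For a row
$\rho=(a,b,c,\ell)$, where $b=\infty$ is allowed, and a column
$\omega=(a',\alpha,b',c',\beta)$ we have
\begin{align}
S(\rho,\omega)&=[(a',c')=(a,c)]\,[\beta\ne\ell]
&&\text{if } b'\ne b,\label{off}\\
S(\rho,\omega)&=[\ell\notin\{\alpha,\beta\}]
&&\text{if } (a',b',c')=(a,b,c).\label{diag}
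\end{align}
Of the other entries we only need that they are nonnegative. Summands of rank
greater than one in the next theorem will be used only in Section \ref{conic}.

\begin{Theorem}\label{Tcore}
If $S=S_1+\dots+S_r$ with entrywise nonnegative matrices $S_i$, then
\[
\sum_{i=1}^r(\rank S_i)^2\;\ge\;K\,|\Gamma|\log m .
\]
In particular, $\xc(Q(K,m,\Gamma))\ge K\,|\Gamma|\log m$.
\end{Theorem}

\begin{proof}
Order $B$ linearly and put $\infty$ above all its elements. Arrange the columns
$(a,\alpha,b,c,\beta)$ so that $b$ is nondecreasing. Call a column a \emph{pivot}
of $S_i$ if, in $S_i$, it is not in the linear span of the earlier columns. The
matrix $S_i$ has $d_i:=\rank S_i$ pivots. For $0\le a<K$ and $c\in C$, let
$T(a,c)$ be the set of all $i$ such that $S_i$ has a pivot of the form
$(a,\cdot,\cdot,c,\cdot)$. Each $i$ lies in at most $d_i$ of these sets. With
$B_c:=\{b\in B\mid(b,c)\in\Gamma\}$, it therefore suffices to prove
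\begin{equation}\label{goal}
\sum_{i\in T(a,c)}d_i\;\ge\;|B_c|\log m
\end{equation}
and to sum over $a$ and $c$.

Fix $a$ and $c$, and let $F:=\sum_{i\in T(a,c)}S_i$. Then $0\le F\le S$, and
$\rank F$ is at most the left-hand side of (\ref{goal}).

First we show that $F$ and $S$ agree in row $\rho=(a,b,c,\ell)$ and column
$\omega=(a,\alpha,b',c,\beta)$ whenever $b'<b$. Suppose that $S_i(\rho,\omega)>0$.
Column $\omega$ of $S_i$ is a linear combination of pivots that do not come after
$\omega$. So one of these pivots, say
$\omega^*=(a^*,\alpha^*,b^*,c^*,\beta^*)$, satisfies $S_i(\rho,\omega^*)\ne0$.
All summands are nonnegative, hence $S(\rho,\omega^*)>0$. Since $b^*\le b'<b$,
equation (\ref{off}) gives $(a^*,c^*)=(a,c)$, that is, $i\in T(a,c)$. Thus every
summand that contributes to this entry is part of $F$, and
\begin{equation}\label{known}
F\big((a,b,c,\ell),(a,\alpha,b',c,\beta)\big)=[\beta\ne\ell]
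\qquad\text{if } b'<b .
\end{equation}

Next, define a matrix $G$ with rows $(b,\ell)$ and columns $(b',\alpha,\beta)$,
where $b,b'\in B_c$ and $\alpha\ne\beta$, by
\[
G\big((b,\ell),(b',\alpha,\beta)\big):=
F\big((a,\infty,c,\ell),\omega\big)-F\big((a,b,c,\ell),\omega\big),
\qquad\omega=(a,\alpha,b',c,\beta).
\]
Its rows are differences of rows of a submatrix of $F$, so $\rank G\le\rank F$.
By (\ref{known}), the first term on the right always equals $[\beta\ne\ell]$, and
the second term cancels it if $b'<b$. Hence $G$ is block triangular, with one
diagonal block $G_b$ for each $b\in B_c$. Choosing a largest nonsingular
submatrix in every diagonal block, we see that $\rank G\ge\sum_b\rank G_b$.

Finally, consider the entry of $G_b$ in row $\ell$ and column $(\alpha,\beta)$. By
(\ref{diag}) it has the form
\[
[\beta\ne\ell]-\theta\qquad\text{with}\qquad
0\le\theta\le[\ell\notin\{\alpha,\beta\}] .
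\]
It equals $1$ for $\ell=\alpha$, equals $0$ for $\ell=\beta$, and lies in $[0,1]$
for all other $\ell$. Lemma \ref{LDG} yields $\rank G_b\ge\log m$, which proves
(\ref{goal}). The last assertion follows from Theorem \ref{TYan}.
\end{proof}

\subsection{Paths with four and five arcs}

The networks in this subsection are assembled from the following pieces. For
$b\in I$ and $X\subseteq I$, a \emph{left selector} $L(b,X)$ is a network node
such that the paths from the source to it represent exactly the paths
$(0,\alpha,b)$ with $\alpha\in X\setminus\{b\}$. For $X=\{\alpha\}$ we use one arc
from the source with label $\{(0,\alpha),(\alpha,b)\}$, or no arc if $\alpha=b$.
A selector for a union of sets is obtained by drawing unlabeled arcs from the
selectors of these sets to a new node. Symmetrically, the paths from a
\emph{right selector} $R(c,Y)$ to the sink represent the paths $(c,\beta,n)$ with
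$\beta\in Y\setminus\{c\}$. For either kind of selector we have:
\begin{itemize}
\item[($*$)] Given selectors for $X_1,\dots,X_q$, another $O(q)$ arcs suffice to
obtain selectors for all unions $X_1\cup\dots\cup X_i$, all unions
$X_i\cup\dots\cup X_q$, and all unions that omit exactly one $X_i$.
\end{itemize}
Indeed, unions of the first two kinds are built by adding one set at a time, and
a union of the third kind combines at most one of each.

\begin{Theorem}\label{Tfour}
$\xi(n,4)=\Theta(n^2)$, and the upper bound is attained by a network.
\end{Theorem}

\begin{proof}
For $n\ge5$ the polytope has dimension $n^2-2n-1$ \cite{Stephan}, which gives the
lower bound. For $b\in I$ and $1\le i\le n-2$, put $X=\{1,\dots,i\}$ and draw
unlabeled arcs from $L(b,X)$ to $R(b,I\setminus X)$ and from $L(b,I\setminus X)$
to $R(b,X)$. This represents exactly the paths $(0,\alpha,b,\beta,n)$ with
$\alpha,b,\beta$ distinct. By ($*$), it takes $O(n)$ arcs for each $b$.
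\end{proof}

\begin{Theorem}\label{Tfive}
$\xi(n,5)=n^2\log n+O(n^2\log\log n)$, and the upper bound is attained by a
network.
\end{Theorem}

\begin{proof}
Let $n$ be large.

\emph{Lower bound.} Split $I$ into a set $M$ of size $m=\lfloor n/\log n\rfloor$
and the rest $J$. Keep only the arcs in
\[
(\{0\}:M),\quad(M:J),\quad(J:J),\quad(J:M),\quad(M:\{n\}).
\]
The $(0,n)$-$5$-paths of this subdigraph are the paths $(0,\alpha,b,c,\beta,n)$
with distinct $\alpha,\beta\in M$ and distinct $b,c\in J$. Deleting the
coordinates of the arcs at $0$ and $n$ maps the corresponding face onto
$Q(1,m,\Gamma)$ with $B=C=J$ and $\Gamma=(J:J)$. By Theorem \ref{Tcore},
\[
\xi(n,5)\ge(n-1-m)(n-2-m)\log m=n^2\log n-O(n^2\log\log n).
\]

\emph{Upper bound.} We use completely separating systems (Spencer
\cite{Spencer}). If $\binom{h}{\lfloor h/2\rfloor}\ge q$, assign distinct
$\lfloor h/2\rfloor$-subsets of $\{1,\dots,h\}$ to $q$ given objects, and let the
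$i$-th set consist of the objects whose subset contains $i$. Then for each ordered
pair of distinct objects, one of these $h$ sets contains the first object and not
the second. As $\binom{h}{\lfloor h/2\rfloor}\ge2^h/(h+1)$, one can take
$h=\log q+O(\log\log q)$.

Partition $I$ into $O(n/\log n)$ \emph{blocks} of size at most
$\lceil\log n\rceil$, and let $I_v$ be the block containing $v$. Applying the
construction to the set of blocks, and to the positions within a block, we obtain
\begin{itemize}
\item unions of blocks $U_1,\dots,U_h$, where $h\le\log n+O(\log\log n)$, such
that for $\alpha,\beta$ in different blocks some $U_i$ contains $\alpha$ and not
$\beta$;
\item sets $W_1,\dots,W_{h'}\subseteq I$, where $h'=O(\log\log n)$, such that for
distinct $\alpha,\beta$ in the same block some $W_i$ contains $\alpha$ and not
$\beta$.
\end{itemize}
For every arc $(b,c)\in(I:I)$, draw an arc with label $(b,c)$ from $L(b,X)$ to
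$R(c,Y)$ for each of the following $h+h'+2$ pairs $(X,Y)$:
\begin{align}
X&=U_i\setminus I_c, & Y&=(I\setminus U_i)\setminus I_b,
& &i=1,\dots,h,\label{coarse}\\
X&=Z\setminus\{c\}, & Y&=(I\setminus Z)\setminus\{b\},
& &Z\in\{W_1,\dots,W_{h'},\,I_c,\,I\setminus I_b\}.\label{fine}
\end{align}
In all cases $X\cap Y=\emptyset$, $c\notin X$ and $b\notin Y$. Hence every
source--sink path represents a simple path $(0,\alpha,b,c,\beta,n)$.

Conversely, consider such a simple path. It is represented by (\ref{fine}) if one
of the sets $Z$ contains $\alpha$ and not $\beta$. If $\alpha$ and $\beta$ lie in
the same block, some $W_i$ does so. If they lie in different blocks, then $I_c$
does so when $\alpha\in I_c$, and $I\setminus I_b$ does so when $\beta\in I_b$.
In the remaining case the path is represented by (\ref{coarse}).

It remains to count the arcs inside the selectors. Fix $b$. The left selectors
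for all single nodes and all blocks take $O(n)$ arcs. Applying ($*$) to the blocks
of each $U_i$ gives all sets $U_i\setminus I_c$ with $O(hn/\log n)=O(n)$ arcs.
Applying ($*$) to the nodes of each block gives all sets $I_c\setminus\{c\}$ with
$O(n)$ arcs. Applying it to the nodes of $W_1,\dots,W_{h'}$ and of
$I\setminus I_b$ gives the other sets $X$ in (\ref{fine}) with $O(h'n)$ arcs. The
right selectors for a fixed $c$ are counted in the same way. Altogether the
network has at most
\[
n^2(h+h'+2)+O(h'n^2)\le n^2\log n+O(n^2\log\log n)
\]
arcs.
\end{proof}

\begin{Remark}
Optimizing over $\Path{5}$ is cheaper than describing it. Following the idea of
representative families (Monien \cite{Monien}), keep for each $b$ the three
cheapest paths $(0,\alpha,b)$ and for each $c$ the three cheapest paths
$(c,\beta,n)$. Since $\alpha$ only has to avoid $c$ and $\beta$, and $\beta$ only
has to avoid $b$ and $\alpha$, some optimal path combines two of the kept paths.
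Trying nine combinations for each arc $(b,c)$ takes $O(n^2)$ operations.
\end{Remark}

\subsection{Paths of arbitrary length}

To use the factor $K$ in Theorem \ref{Tcore}, the path has to leave the arc
$(b,c)$ with the same value $a$ with which it arrived. Kociumaka and Polak
\cite{KP} enforce such an agreement, in a reduction to hop-bounded shortest paths,
by spending about $K$ arcs on two chains. We borrow their use of the length bound,
but also exploit that the path is simple, and then $\log K$ arcs are enough. The
initial and final pieces of our paths form a skew cross-intersecting system of set
pairs, of a recursive kind known in extremal set theory (cf.\ Tuza \cite{Tuza}).

\begin{Lemma}\label{Lface}
Let $k\ge0$, $K=2^k$, $m\ge2$, $N\ge1$ and $n-1\ge(k+1+m)K+2N$. Then some face of
$\Path{k+5}$ projects onto $Q(K,m,B\times C)$, where $|B|=|C|=N$.
\end{Lemma}

\begin{proof}
Let $\nu(a)$ be the number of ones in the binary expansion of $a$. It is the least
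number of powers of two with sum $a$, and $\nu(K-1-a)=k-\nu(a)$ for $0\le a<K$.
Choose the following pairwise distinct internal nodes:
\begin{itemize}
\item nodes $w^j_u$ for $0\le j\le k$ and $0<u<K$;
\item sets $M_a=\{(a,1),\dots,(a,m)\}$ for $0\le a<K$;
\item sets $B$ and $C$ with $N$ nodes each.
\end{itemize}
Put $w^j_0:=s$ and $w^j_K:=t$ for all $j$. Let $V_j$ consist of the internal nodes
$w^j_u$ and of the sets $M_a$ with $\nu(a)=j$. We keep the following arcs:
\begin{itemize}
\item[(i)] $(w^j_u,w^j_{u+2^i})$ for all $j$, all $0\le i<k$, and all multiples
$u$ of $2^i$ with $0\le u<K$;
\item[(ii)] $(w^{\nu(a)}_a,v)$ and $(v,w^{\nu(a)}_{a+1})$ for all $a$ and all
$v\in M_a$;
\item[(iii)] the arcs in $(M_a:B)$, $(B:C)$ and $(C:M_a)$ for all $a$.
\end{itemize}
Starting from the face defined by this subdigraph, we pass to a smaller face three
times.

Let $P$ be an $(s,t)$-path with $k+5$ arcs in the subdigraph. Let its first
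internal node lie in $V_j$ and its last one in $V_{j'}$, and let $\mu$ be the
number of its arcs in $(B:C)$. The numbers $j$, $j'$ and $\mu$ are linear
functions of the incidence vector of $P$. No arc joins two different sets $V_i$,
so $\mu=0$ implies $j=j'$.

Suppose that $\mu\ge1$. Let $M_a$ be the set from which $P$ first enters $B$, and
let $M_{a'}$ be the set into which it last leaves $C$. Then $\nu(a)=j$ and
$\nu(a')=j'$. The path begins with a piece from $s$ to $w^j_a$ that avoids
$B\cup C$, followed by an arc into $M_a$. Along this \emph{initial piece} the lower
index grows either by a power of two, using one arc of type (i), or by one, using
two arcs of type (ii). So the piece has at least $j$ arcs, and it has exactly $j$
only if all of them are of type (i). Likewise, $P$ ends with an arc out of
$M_{a'}$ and a \emph{final piece} from $w^{j'}_{a'+1}$ to $t$. This piece has at
least $\nu(K-1-a')=k-j'$ arcs, with the same condition for equality. Moreover, $P$
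has $3\mu$ arcs of type (iii). Therefore
\begin{equation}\label{length}
k+5\ge(j+1)+3\mu+(k-j'+1),\qquad\text{that is,}\qquad j'-j\ge3(\mu-1).
\end{equation}

Thus $j'\ge j$ for all paths, and we pass to the face where $j'=j$. On this face
$\mu\le1$ by (\ref{length}), and we pass to the face where $\mu=1$. Now
(\ref{length}) holds with equality, so both pieces consist of arcs of type (i).
Since $P$ has exactly one arc entering $B$ and one arc leaving $C$, the numbers
$a$ and $a'$ are linear functions on this face.

We claim that $a\le a'$. Otherwise choose an integer $u$ in the interval
$[a'+1,a]$ that is divisible by the largest possible power of two. Note that
$0<u<K$. If one of the two pieces missed $w^j_u$, it would contain an arc
$(w^j_v,w^j_{v+2^i})$ with $v<u<v+2^i$. Then $2^i$ divides $v$ and $v+2^i$, but not
$u$. For the initial piece $v+2^i$ lies in $[a'+1,a]$, and for the final piece $v$
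does. Both cases contradict the choice of $u$. Hence both pieces visit $w^j_u$,
which is impossible because $P$ is simple.

We pass to the face where $a=a'$. For each path on it, the arcs of type (iii) form
a path $((a,\alpha),b,c,(a,\beta))$ with $\alpha\ne\beta$. Conversely, each such
path occurs. To see this, let $j=\nu(a)$. Go from $s$ to $w^j_a$ by adding the
powers of two in the expansion of $a$ in decreasing order. Go from $w^j_{a+1}$ to
$t$ by adding those of $K-1-a$ in increasing order. These two pieces are
node-disjoint and consist of $k$ arcs of type (i) in total. So the projection of
the last face to the arcs of type (iii) is $Q(K,m,B\times C)$.
\end{proof}

\begin{Theorem}\label{Tlog}
As $n\to\infty$, uniformly for $5\le p\le\frac12\log n$,
\[
\xi(n,p)\;\ge\;(1-o(1))\,2^{p-7}\,n^2\,(\log n-p).
\]
\end{Theorem}

\begin{proof}
Let $k=p-5$, $K=2^k$ and $m=\lfloor n/(2^p\log n)\rfloor$. Then
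$\log m=(1-o(1))(\log n-p)$ and $(k+1+m)K=o(n)$. So Lemma \ref{Lface} applies with
$N=(\frac12-o(1))n$, and Theorem \ref{Tcore} gives $\xi(n,p)\ge KN^2\log m$.
\end{proof}

Together with Remark \ref{Rbase}, this places $\xi(n,p)/(n^2\log n)$ between
$\Omega(2^p)$ and $3.918^pp^{O(1)}$ in this range of $p$.

\begin{Theorem}\label{Tall}
There is an absolute constant $\varepsilon>0$ such that, for all $5\le p\le n$,
\[
\varepsilon\,2^{\varepsilon p}\,n^2\log n\;\le\;\xi(n,p)\;\le\;
p\,(2e)^p\,n^2\log n .
\]
\end{Theorem}

\begin{proof}
The upper bound is Theorem \ref{TKPT}. For the lower bound we may assume that $n$
is large, because $\xi(n,p)\ge1$ and finitely many pairs $(n,p)$ can be handled by
decreasing $\varepsilon$. Let $\gamma$ be the constant of Theorem \ref{TRoth}.

First let $p\ge(6/\gamma)\log n$. Identifying the two terminals and forgetting
directions maps the $p$-path polytope on $p+1$ nodes onto the convex hull of the
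Hamiltonian cycles of $K_p$. With Lemma \ref{Lmono} we obtain
\[
\xi(n,p)\ge\xi(p,p)\ge2^{\gamma p}\ge2^{\gamma p/2}n^3 .
\]

Now let $p<(6/\gamma)\log n$, so that $p\le n/2$. Put $n'=\lfloor n/2\rfloor$ and
$q=\min\{p,\lfloor\frac12\log n'\rfloor\}$. For large $n$ we have $q\ge5$ and
$\lfloor\frac12\log n'\rfloor\ge\frac14\log n$, hence
$q\ge\min\{1,\gamma/24\}\,p$. Lemma \ref{Lmono} and Theorem \ref{Tlog} give
$\xi(n,p)\ge\xi(n',q)=\Omega(2^qn^2\log n)$.
\end{proof}

\begin{Remark}\label{Rfrac}
The logarithm cannot be detected by weighting rectangles. Let $S$ be any slack
matrix of $\Path{p}$, and let $k=p-1$. For a coloring $\chi:I\to\{1,\dots,k\}$,
obtain $S^\chi$ from $S$ by setting to zero the columns of the paths that repeat a
color. By the proof of Theorem \ref{TKPT}, $S^\chi$ is a sum of $O(2^pn^2)$
nonnegative rank-one matrices, each of them entrywise at most $S$. For a uniformly
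random $\chi$ we have $S=(k^k/k!)\,\mathbb{E}\,S^\chi$. So $S$ is a nonnegative
combination of such rank-one matrices with total weight $O((2e)^pn^2)$. Their
supports form a fractional rectangle cover of that weight. Each of them is also
$\|S\|_\infty$ times a convex combination of $0/1$-matrices of rank at most one.
Hence the hyperplane separation bound is $O((2e)^pn^2)$ as well.
\end{Remark}

\section{Extension complexity of related polytopes}

We now carry the bounds over to other polytopes considered in \cite{Stephan}, and
then to a wider class of formulations.

\subsection{The undirected $[0,n]$-$p$-path polytope}

Let $\UPath{p}$ be the convex hull of the simple paths with $p$ edges between $0$
and $n$ in the complete graph on $V$, and let $\eta(n,p)$ be its extension
complexity.

\begin{Theorem}\label{Tund}
There is an absolute constant $\varepsilon'>0$ such that, for all $5\le p\le n$,
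\[
\varepsilon'\,2^{\varepsilon'p}\,n^2\log n\;\le\;\eta(n,p)\;\le\;\xi(n,p).
\]
\end{Theorem}

\begin{proof}
Forgetting directions maps $\Path{p}$ onto $\UPath{p}$, which gives the upper
bound. For the lower bound we may again assume that $n$ is large. Note that Lemma
\ref{Lmono} holds for $\eta$ with the same proof.

First let $p=5$. Take disjoint sets $M,B,C$ of $N=\lfloor(n-1)/3\rfloor$ internal
nodes each. Keep the edges between any two of these sets and the edges between $M$
and $\{0,n\}$. A path with five edges has its first and last internal node in $M$.
Its two middle nodes lie in $B\cup C$ and are adjacent, so one is in $B$ and the
other in $C$. Its internal edges are therefore $[\alpha,b]$, $[b,c]$, $[c,\beta]$
with $b\in B$, $c\in C$ and distinct $\alpha,\beta\in M$, and all such triples
occur. So this face projects onto $Q(1,N,B\times C)$, and
$\eta(n,5)\ge N^2\log N$. For $6\le p\le8$ use $\eta(n,p)\ge\eta(n-p+5,5)$.

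For larger $p$ we show that
\begin{equation}\label{split}
\eta(2n'-1,2q-1)\ge\xi(n',q)\qquad\text{for }2\le q\le n'.
\end{equation}
In the digraph on $n'+1$ nodes, replace each internal node $v$ by an edge
$e_v=[v^-,v^+]$. Replace each arc $(u,v)$ by the edge $[u^+,v^-]$, where $s^+:=s$
and $t^-:=t$. For either end $w$ of $e_v$, the parity constraint
$y(\delta(w)\setminus\{e_v\})\ge y_{e_v}$ is valid, where $\delta(w)$ is the set of
edges at $w$. A path satisfies it with equality if and only if it avoids $w$ or
uses $e_v$. On the face where all these constraints are tight, every path has the
form $(s,v_1^-,v_1^+,\dots,v_{q-1}^-,v_{q-1}^+,t)$. This face projects onto the
directed $q$-path polytope, which proves (\ref{split}).

For $p\ge9$ put $q=\lceil p/2\rceil\ge5$ and
$n'=q+\lfloor(n-p)/2\rfloor\ge(n-1)/2$. Then
$0\le p-(2q-1)\le n-(2n'-1)$, so
$\eta(n,p)\ge\eta(2n'-1,2q-1)\ge\xi(n',q)$. Now apply Theorem \ref{Tall}.
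\end{proof}

\subsection{The lower path polytopes and the $p$-cycle polytope}

The \emph{lower} polytopes $\Path{\le p}$ and $\UPath{\le p}$ are the convex hulls
of the directed and of the undirected simple paths between $0$ and $n$ of length
at most $p$.

\begin{Corollary}
For $5\le p\le n$, both lower polytopes have extension complexity between
$\varepsilon'2^{\varepsilon'p}n^2\log n$ and $p^2(2e)^pn^2\log n$. Moreover,
\[
\xc(\Path{\le5})=n^2\log n+O(n^2\log\log n).
\]
\end{Corollary}

\begin{proof}
The paths of length exactly $p$ form a face, so the lower bounds follow from
Theorems \ref{Tfive} and \ref{Tund}. For the upper bounds, take the union of the
networks for the lengths $1,\dots,p$, and forget directions in the undirected
case. For lengths at most three, one arc per path suffices. For the other lengths
use Theorem \ref{TKPT}, or Theorems \ref{Tfour} and \ref{Tfive} for the last
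assertion.
\end{proof}

As noted in \cite{Stephan}, contracting $0$ and $n$ identifies $\Path{p}$ with the
convex hull of the directed $p$-cycles through a given node of the complete
digraph on $n$ nodes. For $4\le p<n$ this is a facet of the $p$-cycle polytope
\cite{HO}, and Table 1 applies to it verbatim. Our argument does not decide
whether the factor $\log n$ in the bound $2^{O(p)}n^3\log n$ is needed for the
whole $p$-cycle polytope.

\subsection{Conic formulations}\label{conic}

A \emph{conic formulation} represents a polytope as an affine image of
$L\cap(C_1\times\dots\times C_r)$, where $L$ is an affine subspace and the $C_i$
are closed convex cones. Half-lines give linear programs. Other cones of bounded
dimension give, for example, second-order cone programs with three-dimensional
cones and semidefinite programs with blocks of bounded order.

\begin{Theorem}
For fixed $p\ge5$ and $d\ge1$, the least number of cones in a conic formulation of
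$\Path{p}$ with cones of dimension at most $d$ is $\Theta(n^2\log n)$.
\end{Theorem}

\begin{proof}
The flow formulation of Theorem \ref{TKPT} gives the upper bound. For the lower
bound, choose $K$, $m$ and $N$ as in the proof of Theorem \ref{Tlog}. By Lemma
\ref{Lface}, a conic formulation of $\Path{p}$ yields one of $Q(K,m,B\times C)$
with the same cones. Let $L$ be its affine subspace and $\pi$ its affine map.

We factor the matrix $S$ of Theorem \ref{Tcore} as in Gouveia, Parrilo and Thomas
\cite{GPT}. Replace the product cone by its smallest face containing all feasible
points, and work in the linear span of that face. The face is a product of faces
$C_i'$ of the $C_i$, and $L$ meets its relative interior. Let $f_\rho$ be the
left-hand side of the inequality in row $\rho$ of $S$. Its minimum over
$Q(K,m,B\times C)$ is zero, by (\ref{off}) and (\ref{diag}). By strong conic
duality there are linear functionals $u_{\rho,i}$, nonnegative on $C_i'$, such
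that
\[
f_\rho(\pi(v))=\sum_{i=1}^ru_{\rho,i}(v_i)
\]
for all feasible $v=(v_1,\dots,v_r)$. For each column $\omega$, choose a feasible
preimage $v^\omega$ of the corresponding point, and set
$S_i(\rho,\omega):=u_{\rho,i}(v^\omega_i)$. These matrices are nonnegative, have
rank at most $d$, and sum to $S$. Theorem \ref{Tcore} gives
$rd^2\ge KN^2\log m=\Omega(n^2\log n)$.
\end{proof}

\end{document}
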